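\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf 1}
\newcommand{\gL}{\mathsf L}
\newcommand{\gR}{\mathsf R}
\newcommand{\gP}{\mathsf P}
\newcommand{\core}{\mathrm{core}}

\title{The Limits of FAST: Worst-Case Block Update Counts for Piecewise Constant Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FAST framework of Liu and Mazumder fits a fused LASSO additive model one feature at a time, and saves block updates by selecting features greedily. We determine how much a selection rule can save in the worst case. Consider $n$ rows, $p\le n$ features, unit penalty, responses in $[-2,2]$ and zero initialization. The worst-case number of exact block updates needed to come within uniform distance $1/20$ of an optimal model is polynomial for $p=2$, at least exponential in $n$ for $p\ge3$, and $p^{(1+o(1))n}$ as $p\to\infty$. These bounds hold alike for greedy selection, cyclic selection and the best sequence of blocks chosen in hindsight. For three features, an exponential lower bound persists when Gaussian noise of small inverse polynomial size is added to all the data.
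\end{abstract}

\section{Introduction}

Piecewise constant additive models (PCAMs) predict with a sum $\sum_{j=1}^p s_j(x_j)$ of step functions. They are used because a practitioner can inspect each shape function $s_j$ and read off its jumps. The fused LASSO additive model \cite{flam} defines these functions by a convex program, which is usually solved by block coordinate descent. Each block update refits one shape function exactly.

Liu and Mazumder \cite{fast} observed that these updates dominate the running time. Their framework, FAST, chooses the next block by a cheap block Gauss--Southwell (BGS) rule, and in one experiment it needs almost 100 times fewer updates than cyclic selection. They prove that the iterates converge to a minimizer, but give no bound on the number of updates. Two improvements suggest themselves: prove a polynomial bound for BGS, or find a better rule that has one.

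We show that neither is possible once there are three features. We also find the worst-case number of updates, up to a $1+o(1)$ factor in the exponent as $p$ grows. To this precision, the best possible selection rule gains nothing over cycling.

\medskip
\noindent\textbf{Main Contributions}

\noindent All bounds concern exact updates from the zero model. Responses are bounded by a constant times the penalty parameter, and the target accuracy is $1/20$ of that parameter, uniformly over inputs.
\begin{itemize}
\item For $p\le n$ and $p\to\infty$, the worst-case number of updates is $p^{(1+o(1))n}$. The lower bound holds for every sequence of blocks, and BGS and cyclic selection attain it.
\item Two features need polynomially many updates. For large $n$, three features can need $(5/4)^n$, even if each update may refit two of them jointly.
\item For three features, a lower bound of $1.1^n$ holds with high probability under small inverse polynomial noise. It also holds for integer data of polynomial magnitude.
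\item Three-feature instances encode arbitrary nonsingular linear systems with coefficients in $\{-1,0,1\}$, with only a constant factor increase in size.
\end{itemize}

After discussing our error measure and earlier work, we state the main result (\S\ref{sec:complexity}) and construct the hard datasets (\S\ref{sec:embedding}). We then treat noisy data (\S\ref{sec:noise}) and other consequences (\S\ref{sec:other}). The proofs are in the appendix.

\subsection{Why Measure Shape Functions?}

When features are dependent, two PCAMs can have almost the same training objective and still show different jumps. They then make different predictions at new combinations of feature values. A user who interprets the fitted model relies on convergence of the shape functions, which is also what Proposition~1 of \cite{fast} asserts. We therefore measure the largest disagreement between the current model and the nearest optimal model. A lower bound for the objective gap appears in \S\ref{sec:other}.

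\subsection{Existing Convergence Results}

The role of dependence between features, or concurvity, in backfitting has been studied since Buja, Hastie and Tibshirani \cite{bht}. Cyclic updates converge for the fused LASSO additive model and its higher-order versions \cite{flam,st}. General theory gives an $O(1/t)$ objective gap for cyclic block descent \cite{hong} and for a single-coordinate variant of the greedy rule \cite{kksj}. Linear rates for coordinate descent are known with constants that depend on the design \cite{lt,tib}. Our upper bound follows the error bound method of Luo and Tseng \cite{lt} and evaluates its constant for PCAMs. Among lower bounds, Sun and Ye \cite{sy} separate cyclic from random selection by a polynomial factor on general quadratics. We know of no earlier superpolynomial lower bound for block updates on PCAMs, even for a fixed rule.

The closest work in spirit is by Franks and Reichenbach \cite{fr}. They show that scaling three-dimensional arrays can be exponentially ill conditioned, whereas total unimodularity prevents this for matrices. Related reductions show that three-way transportation problems encode all linear programs \cite{do} and that slight extensions of Laplacian systems encode all linear systems \cite{kz}. Our sharp exponent uses the ill conditioned $0/1$ matrices of Alon and Vu \cite{av}, which also appear in \cite{fr}. These results do not apply directly to FAST. Its design consists only of $p$ orderings of the rows, the penalty decides which rows are fused, and the starting point is fixed. Our construction meets these constraints with only $o(n)$ auxiliary rows for large $p$, which preserves the exponent.

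\section{Block Update Complexity}\label{sec:complexity}

\subsection{Optimization Problem}

Let $X\in\mathbb R^{n\times p}$ have no ties within a column, and let $y\in\mathbb R^n$. As in \cite{fast}, $Q_j$ sorts the rows by feature $j$ and $D$ takes successive differences. Let $b_j\in\mathbb R^n$ list the values of the $j$th shape function in the original row order. Its jumps are $\theta_j=DQ_jb_j$. FAST minimizes
\begin{equation}\label{eq:F}
F(b)=\frac12\Big\|y-\sum_{j=1}^p b_j\Big\|_2^2+\lambda\sum_{j=1}^p\|\theta_j\|_1 .
\end{equation}
We rescale so that $\lambda=1$ unless stated otherwise. We write $u=\sum_jb_j$ for the fit and $r=y-u$ for the residual. Minimizers need not be unique, so we define
\[
\err(b)=\inf_{b^*\in\arg\min F}\ \max_{i_1,\dots,i_p\in[n]}\Big|\sum_{j=1}^p\big(b_j(i_j)-b_j^*(i_j)\big)\Big| .
\]
The maximum compares predictions at all inputs whose coordinates are observed feature values.

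\subsection{Optimization Algorithms}

\noindent\textbf{Block Updates:} We start at $b^0=0$. Step $t$ chooses a block $j_t$ and minimizes $F$ exactly over $b_{j_t}$, giving $b^t$. The objective gap is $g_t=F(b^t)-\min F$.

\smallskip
\noindent\textbf{Block Selections:} For $1\le i<n$, let $a_{ji}\in\{0,1\}^n$ indicate the rows whose rank in feature $j$ exceeds $i$. Then $b_j$ equals $\sum_i\theta_{ji}a_{ji}$ plus a constant. The matrix $Z$ with columns $a_{ji}$ is the implicit LASSO design of \cite{fast}. Put
\[
d_{ji}=\begin{cases}(|\langle a_{ji},r\rangle|-1)_+&\text{if }\theta_{ji}=0,\\
|\langle a_{ji},r\rangle-\operatorname{sign}\theta_{ji}|&\text{if }\theta_{ji}\ne0.\end{cases}
\]
Block $j$ is optimal given the others exactly when $\langle\one,r\rangle=0$ and $d_j=0$. The BGS rule selects a block maximizing $\|d_j\|_2$, with ties broken arbitrarily. Here $r$ accounts for the constant levels of the blocks, which the LASSO reformulation in \cite{fast} leaves implicit.

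\subsection{Convergence Analysis}

Consider all datasets with at most $n$ rows, $p$ features and $\|y\|_\infty\le2$. Let $T_{\rm BGS}(n,p)$ and $T_{\rm cyc}(n,p)$ be the worst-case numbers of updates that BGS and cyclic selection need to reach $\err\le1/20$. Define $T_{\rm best}(n,p)$ in the same way, using the shortest successful sequence of blocks for each dataset. No selection rule, deterministic or random, can beat $T_{\rm best}$.

\begin{proposition}[Main result]\label{prop:main}
Let $T$ be any of $T_{\rm best}$, $T_{\rm BGS}$ and $T_{\rm cyc}$.
\begin{enumerate}
\item[(a)] $T(n,2)\le n^{O(1)}$.
\item[(b)] For all sufficiently large $n$ and all $3\le p\le n$, we have $(5/4)^n\le T(n,p)\le n^{O(1)}p^n$.
\item[(c)] $T(n,p)=p^{(1+o(1))n}$ as $p\to\infty$, uniformly over $n\ge p$.
\end{enumerate}
\end{proposition}

All $O(1)$ exponents in this paper are absolute constants. The upper bounds follow from the next proposition, proved in Appendix~\ref{app:upper}. The lower bounds follow from Propositions~\ref{prop:lower} and~\ref{prop:matrices}.

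\begin{proposition}\label{prop:upper}
Let $\Delta$ be the largest absolute value of a subdeterminant of $[\one,Z]$. Then $\Delta\le p^{n/2}$, and $\Delta=1$ if $p=2$. For every $y$ and $0<\tau<1$, BGS and cyclic selection reach $\err\le\tau$ within
\[
(np)^{O(1)}\,\Delta^2\,\big(1+\|y\|_2^2+\log(1/\tau)\big)
\]
updates.
\end{proposition}

\section{Embedding Linear Systems in FAST}\label{sec:embedding}

We build datasets on which every single feature gives an almost optimal objective. Whichever block is selected first, little decrease remains, so all later updates are short. The optimal shape functions, however, encode the solution of an ill conditioned linear system and lie far away.

\subsection{Dataset Construction}

Let $p\ge3$. A \emph{colored system} is an invertible matrix $B\in\{0,1\}^{N\times N}$ in which each column $k$ has a color $\chi(k)\in[p]$ and a slot $s(k)\in[m]$, subject to three conditions.
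\begin{enumerate}
\item[(i)] The ones in any row lie in columns of different colors.
\item[(ii)] Columns with the same slot have different colors.
\item[(iii)] Each slot $s\in[m]$ has a designated \emph{free color} $\phi(s)\in\{1,2,3\}$ that none of its columns has.
\end{enumerate}

The associated dataset has $n=N+3m+4$ rows. These are \emph{core rows} $1,\dots,N$, \emph{guards} $\gL_s,\gR_s$ for $0\le s\le m$, and \emph{spacers} $\gP_0,\dots,\gP_{m+1}$. Every feature orders the rows as
\[
\gP_0,\ \underbrace{\gL_0,\dots,\gR_0}_{\text{slot }0},\ \gP_1,\ \underbrace{\gL_1,\dots,\gR_1}_{\text{slot }1},\ \gP_2,\ \dots,\ \underbrace{\gL_m,\dots,\gR_m}_{\text{slot }m},\ \gP_{m+1}.
\]
The features differ only in where they put the core rows. If $B_{ik}=1$ and $\chi(k)=j$, feature $j$ puts core row $i$ in slot $s(k)$. If there is no such $k$, it puts the row in slot $0$. The order of core rows between two guards is arbitrary. The entries of $X$ are the ranks divided by $n$.

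The response is $y=y^\circ+z$, where $z$ is a perturbation and $y^\circ=r^\circ+h$ is given below.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\gP_0,\gP_{m+1}$&other spacers&guards&core rows\\
\midrule
$r^\circ$&$-1$&$-2$&$1$&$0$\\
$h$&$0$&$0$&$1$&$1$\\
$y^\circ$&$-1$&$-2$&$2$&$1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Reformulation}

The entries of $r^\circ$ sum to zero. Its tail sums $c_{ji}=\langle a_{ji},r^\circ\rangle$ equal $+1$ at the start of a slot, $-1$ at the end of a slot, and $0$ inside a slot. Thus $c_j=DQ_jh$ for every $j$. Put $\rho=r-r^\circ=h+z-u$. Since $\langle r^\circ,u\rangle=\sum_{j,i}c_{ji}\theta_{ji}$, expanding the square shows that $F$ differs by a constant from
\begin{equation}\label{eq:G}
G(b)=\frac12\|\rho\|_2^2+\sum_{j,i}\big(|\theta_{ji}|-c_{ji}\theta_{ji}\big)\ \ge\ 0 .
\end{equation}
Let $V_j$ be the space of vectors that are constant on each slot of feature $j$. Let $C_j\subset V_j$ be the cone in which each slot value is at least the values at its two adjacent spacers. The sum in \eqref{eq:G} vanishes exactly on $\mathcal C=\prod_jC_j$.

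We read a vector $\xi(b)\in\mathbb R^N$ off the shape functions, and measure it in a norm adapted to the colors:
\[
\xi_k(b)=b_{\chi(k)}(\gL_{s(k)})-b_{\chi(k)}(\gL_0),\qquad
\|\xi\|_\chi=\sum_{j=1}^p\max_{k:\chi(k)=j}|\xi_k| .
\]
An empty maximum is zero. If $b_j\in V_j$ for all $j$, the placement of the core rows gives
\begin{equation}\label{eq:read}
(B\xi(b))_i=u(i)-u(\gL_0),\qquad i\in[N].
\end{equation}
The oscillation (maximum minus minimum) of an additive function is the sum of the oscillations of its components. Hence, for every $b$,
\begin{equation}\label{eq:err}
\err(b)\ge\frac12\inf_{b^*\in\arg\min F}\|\xi(b)-\xi(b^*)\|_\chi .
\end{equation}

\begin{proposition}\label{prop:embed}
Let $\|\xi^\circ\|_\chi\le1/4$, and let $z$ equal $B\xi^\circ$ on the core rows and zero elsewhere. Then $\min G=0$, and every minimizer satisfies $\xi(b^*)=\xi^\circ$.
\end{proposition}

\subsection{Lower Bound for Every Selection Rule}

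\begin{proposition}\label{prop:lower}
Suppose that the largest absolute entry of $B^{-1}$ is $\omega\ge1$. There is a response with $\|y\|_\infty=2$ for which every sequence of blocks has $\err(b^t)>1/20$ for all $t\le\omega^2/100$.
\end{proposition}

It remains to find colored systems with large inverses and few slots.

\smallskip
\noindent\textbf{Three Features:} Let $N=2m$ and let $S$ be the $N\times N$ shift, with $(S\xi)_1=0$ and $(S\xi)_i=\xi_{i-1}$. Take
\begin{equation}\label{eq:three}
B=I+S+S^5,\qquad \chi(k)\in\{1,2,3\},\quad\chi(k)\equiv k\pmod 3,\qquad s(k)=\lceil k/2\rceil .
\end{equation}
This is a colored system because $0,1,5$ are distinct modulo $3$. Its dataset has $n=5m+4$ rows. Let $\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$.

\smallskip
\noindent\textbf{Many Features:} We chain copies of an Alon--Vu matrix and give each copy one slot. A copy of order $q$ then costs $q$ core rows and only three auxiliary rows.

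\begin{proposition}\label{prop:matrices}
\leavevmode
\begin{enumerate}
\item[(a)] The matrix in \eqref{eq:three} satisfies $\|B^{-1}e_1\|_\infty\ge\psi^{N-1}/16$. Its two smallest singular values satisfy $\sigma_N\le16\psi^{1-N}$ and $\sigma_{N-1}\ge(\psi-1)N^{-4}$.
\item[(b)] As $p\to\infty$, uniformly over $n\ge p$, there are colored systems with $N+3m+4\le n$ and $\omega\ge p^{(1/2-o(1))n}$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:embed}--\ref{prop:matrices} are proved in Appendix~\ref{app:lower}. To obtain the lower bound in Proposition~\ref{prop:main}(b), use \eqref{eq:three} with $m=\lfloor(n-4)/5\rfloor$, leaving any further colors unused. Then $\omega^2=\Omega(\psi^{4n/5})$, and $\psi^4>3.07>(5/4)^5$. Proposition~\ref{prop:matrices}(b) gives the lower bound in Proposition~\ref{prop:main}(c).

\section{Noisy and Integer Data}\label{sec:noise}

The responses used so far differ from $y^\circ$ by an exponentially small amount. One might hope that noise removes the difficulty, as it does for the simplex method \cite{spt}. For three features we show that it does not.

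\begin{proposition}\label{prop:noise}
There is an absolute integer $C\ge1$ with the following property. Let $n=5m+4$ be sufficiently large, and let $(X,y^\circ)$ be the three-feature dataset of \eqref{eq:three}.
\begin{enumerate}
\item[(a)] Fix $a\ge C+1$. Add independent centered Gaussian noise of standard deviation $n^{-a}$ to every entry of $X$ and $y^\circ$. With probability $1-e^{-\Omega(n)}$, every sequence of blocks has $\err(b^t)>1/20$ for all $t\le1.1^n$.
\item[(b)] Let $\lambda=n^C$ and take the integer response $y=n^Cy^\circ+e_1$, where $e_1$ indicates core row $1$. Every sequence of blocks has $\err(b^t)>\lambda/20$ for all $t\le1.1^n$.
\end{enumerate}
\end{proposition}

This requires a different argument, given in Appendix~\ref{app:noise}. The gap after the first update is now only polynomially small, and a selection rule might spend it on a long path of short steps. We rule this out in two stages. Runs of updates on two blocks are short, by the error bound behind Proposition~\ref{prop:main}(a). Runs that visit all three blocks reduce the gap geometrically until it is exponentially small, because $B$ has only one exponentially small singular value. The path is therefore short until almost no decrease remains. Induction on the number of blocks visited is also used to study products of projections in arbitrary order; see \cite{gt}.

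\section{Other Guarantees and Other Algorithms}\label{sec:other}

The construction also limits three other ways to improve FAST: asking only for a small objective gap, using larger blocks, and replacing block descent altogether. The proofs are in Appendix~\ref{app:other}.

\begin{proposition}\label{prop:other}
Let $p=3$.
\begin{enumerate}
\item[(a)] For every sufficiently large $t$, there is a dataset with $O(\log t)$ rows and $\|y\|_\infty\le2$ on which every sequence of blocks has $g_t=\Omega(1/(t\log^2t))$.
\item[(b)] Suppose each update may minimize $F$ exactly over any two blocks. For large $n$, there is a dataset with at most $n$ rows and $\|y\|_\infty\le2$ on which reaching $\err\le1/20$ from zero still takes at least $(5/4)^n$ updates.
\item[(c)] Let $Mv=f$ be a nonsingular system with coefficients in $\{-1,0,1\}$, of which $K$ are nonzero, scaled so that $\|v\|_\infty\le1$. In $O(K)$ operations one can build a dataset with $O(K)$ rows such that $v$ can be read, to entrywise accuracy $24K\tau$, from any model with $\err\le\tau$.
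\end{enumerate}
\end{proposition}

Part (a) excludes a bound of the form $g_t\le n^{O(1)}t^{-1-c}$, for any $c>0$ and any selection rule. By part (c), a linear-time exact solver for three features, like the dynamic program for one feature \cite{johnson}, would solve all these sparse linear systems in linear time.

\subsection{Discussion}

These are worst-case results, and they are consistent with the speedups measured in \cite{fast}. On our datasets the objective is nearly optimal after one update, so a small objective gap does not certify the shape functions. The exponential bounds concern exact block minimization. They do not cover methods with momentum, and \eqref{eq:F} is a convex quadratic program that other methods solve in polynomial time. We have not determined the base of the exponential for fixed $p$; for $p=3$ it lies between $5/4$ and $3$. We have also not shown that the sharp exponent for large $p$ survives noise.

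\medskip
\noindent\textbf{Conclusion:} For responses bounded relative to the penalty, the convergence theorem for FAST has a polynomial version for two features and none for three, whatever the selection rule. As $p\le n$ grows, greedy, cyclic and optimal selection all need $p^{(1+o(1))n}$ updates in the worst case.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Unmarked norms are Euclidean. Let $\varepsilon=\max_{j,i}d_{ji}$, and let $\ell_t=\|b^t_{j_t}-b^{t-1}_{j_t}\|$ be the length of step $t$. The residual sums to zero after every update. Each block problem is $1$-strongly convex, so
\begin{equation}\label{eq:step}
\ell_t^2\le2(g_{t-1}-g_t).
\end{equation}
Suppose that at time $t$ block $j$ was last updated at step $s\le t$. Then $d_j$ was zero at time $s$, and $\theta_j$ has not changed since. As $\|a_{ji}\|\le\sqrt n$, at time $t$ we have
\begin{equation}\label{eq:stale}
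\max_i d_{ji}\le\sqrt n\sum_{s<v\le t}\ell_v .
\end{equation}

\subsection{Subdeterminants}

Take a square submatrix of $[\one,Z]$ and count the column $\one$ with feature $1$. The columns from any one feature have nested supports. Replace each of them, except the smallest, by its difference with the next smaller one. This preserves the determinant and leaves a $0/1$ matrix with at most one $1$ per feature in each row. Hadamard's inequality gives $\Delta\le p^{n/2}$. For $p=2$ the new matrix is a submatrix of the incidence matrix of a bipartite multigraph. Such matrices are totally unimodular, so $\Delta=1$.

\subsection{Error Bound}

We use the following form of Hoffman's bound \cite[Theorem 10.5, with zero objective]{schrijver}. Let $A$ be an integer matrix with $\nu$ columns whose subdeterminants are at most $\Delta'\ge1$ in absolute value. If $Ax'\le f'$ and the system $Ax\le f''$ is feasible, then the latter has a solution $x''$ with $\|x'-x''\|_\infty\le\nu\Delta'\|f'-f''\|_\infty$.

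\begin{lemma}\label{lem:eb}
Let $\kappa=24n^4p^2\Delta$. Suppose $b$ has objective gap $g$ and its residual sums to zero. Then some minimizer satisfies
\[
\err(b)\le\|\theta-\theta^*\|_1\le\kappa(g+\sqrt g).
\]
Moreover, $\min(g,1)\le4\kappa^2\varepsilon^2$.
\end{lemma}

\begin{proof}
By strong convexity in the fit, all minimizers share a fit $u^*$ and a penalty value $J^*$, and $\|u-u^*\|^2\le2g$. The optimal residual $r^*$ sums to zero and has tail sums in $[-1,1]$, so $\|r^*\|_\infty\le2$. Convexity of the loss gives
\[
\|\theta\|_1-J^*\le g+\langle r^*,u-u^*\rangle\le g+3\sqrt{ng}.
\]
Consider the following system in at most $2np$ variables $(\mu,\theta^+,\theta^-)$:
\[
\mu\one+Z(\theta^+-\theta^-)=u',\qquad \sum_{j,i}(\theta^+_{ji}+\theta^-_{ji})\le J',\qquad\theta^\pm\ge0 .
\]
Write each equation as two inequalities. In a nonsingular square submatrix, eliminate the unit rows that come from $\theta^\pm\ge0$. At most $n+1$ rows remain. Expanding along the row for $J'$, if present, bounds the determinant by $(n+1)\Delta\le2n\Delta$.

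The current point solves the system with $(u',J')=(u,\max\{\|\theta\|_1,J^*\})$. Every solution with $(u',J')=(u^*,J^*)$ gives a minimizer. The two right-hand sides differ by at most $3\sqrt n(g+\sqrt g)$ in each entry. Hoffman's bound gives a minimizer with
\[
\|\theta-\theta^*\|_1\le(2np)^2\cdot2n\Delta\cdot3\sqrt n(g+\sqrt g)\le\kappa(g+\sqrt g).
\]
The difference of the two additive functions has oscillation at most $\|\theta-\theta^*\|_1$, and its values on the training rows sum to zero. This bounds $\err(b)$.

As a function of $(\mu,\theta)$, the objective has a subgradient with $\mu$-component zero and all other components at most $\varepsilon$ in absolute value. Hence $g\le\varepsilon\|\theta-\theta^*\|_1\le\varepsilon\kappa(g+\sqrt g)$. For $g>0$ this yields $\kappa\varepsilon\ge\sqrt g/(1+\sqrt g)\ge\frac12\min(\sqrt g,1)$.
\end{proof}

\subsection{Counting Updates}

Take a window of $p+1$ consecutive steps, with total decrease $E$ and final gap $g$. Some block is selected twice in the window. Under BGS, just before its second selection that block has the largest score $\|d_j\|_2$, which is at least $\varepsilon$. By \eqref{eq:step} and \eqref{eq:stale}, at that time
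\[
\varepsilon\le n\sqrt{2pE}.
\]
Under cyclic selection the same inequality holds after the first $p$ steps of the window. Lemma~\ref{lem:eb} and monotonicity of the gap give $\min(g,1)\le\Gamma E$, where $\Gamma=8pn^2\kappa^2$.

A window ending with $g>1$ therefore lowers the objective by at least $1/\Gamma$. Since $g_0\le\|y\|^2/2$, there are at most $\Gamma\|y\|^2/2$ such windows. Every later window multiplies the gap by at most $\Gamma/(1+\Gamma)$. By Lemma~\ref{lem:eb}, a gap of $(\tau/2\kappa)^2$ ensures $\err\le\tau$. The number of updates is thus $O\big(p\Gamma(1+\|y\|^2+\log(\kappa/\tau))\big)$. Since $\log\kappa\le(np)^{O(1)}$, the proposition follows. \qed

\section{Proofs for Section~\ref{sec:embedding}}\label{app:lower}

Write $\delta=\|z\|$. Let $\Lambda_t=\sum_{v=2}^t\ell_v$ be the path length after the first update.

\begin{lemma}\label{lem:first}
For every sequence of blocks and every $t\ge1$,
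\[
g_t\le G(b^t)\le\delta^2/2,\qquad\|b^1_{j_1}-h\|\le2\delta,\qquad\|\xi(b^t)\|_\chi\le4\delta+2\Lambda_t .
\]
If $\sqrt n\,\delta<1$, then all iterates and all minimizers lie in $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\bar b$ have $h$ in block $j_1$ and zero in the other blocks. It is a candidate for the first update, and $G(\bar b)=\delta^2/2$. This proves the first claim. It also shows that $\|\rho\|\le\delta$ at all times $t\ge1$ and at all minimizers. At time $1$ we have $b^1_{j_1}-h=z-\rho$, which gives the second claim. The third follows from $\xi(\bar b)=0$ and $\|\xi(b^t-\bar b)\|_\chi\le2\sum_j\|b^t_j-\bar b_j\|$.

Now suppose that block $j$ is optimal given the others, that $\|\rho\|\le\delta$, and that $\theta_{ji}\neq0$. Then $\operatorname{sign}\theta_{ji}=c_{ji}+\langle a_{ji},\rho\rangle$. The last term has absolute value less than $1$ and the other two are integers, so $\operatorname{sign}\theta_{ji}=c_{ji}$. Thus $b_j\in C_j$. This covers every block of a minimizer and every block that has been updated. The remaining blocks are zero.
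\end{proof}

\subsection{Proof of Proposition~\ref{prop:embed}}

Define $v_j\in V_j$ as follows. For each column $k$, give $v_{\chi(k)}$ the value $\xi^\circ_k$ on slot $s(k)$. For each $s\in[m]$, give $v_{\phi(s)}$ the value $-\sum_{k:s(k)=s}\xi_k^\circ$ on slot $s$. All other values are zero. Conditions (ii) and (iii) make these assignments consistent.

The sum $\sum_jv_j$ vanishes on guards and spacers. Slot $s$ of feature $\phi(s)$ contains no core row, so the sum equals $B\xi^\circ$ on the core rows. Hence $\sum_jv_j=z$.

For $j\le3$ we have $\|v_j\|_\infty\le\|\xi^\circ\|_\chi$, and also $\sum_{j>3}\|v_j\|_\infty\le\|\xi^\circ\|_\chi$. So $\sum_j\|v_j\|_\infty\le1$, and we can choose weights $\pi_j\ge\|v_j\|_\infty$ that sum to $1$. The vectors $b_j=\pi_jh+v_j$ are zero on spacers and nonnegative on slots, so they lie in $C_j$. They sum to $h+z$, so $G(b)=0$.

Every minimizer therefore lies in $\mathcal C$ and has fit $h+z$. Equation \eqref{eq:read} gives $B\xi(b^*)=B\xi^\circ$, and $B$ is invertible. \qed

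\subsection{Proof of Proposition~\ref{prop:lower}}

Choose $i$ with $\|B^{-1}e_i\|_\infty=\omega$. Put
\[
\delta=\frac1{4\|B^{-1}e_i\|_\chi}\le\frac1{4\omega},\qquad\xi^\circ=\delta B^{-1}e_i,
\]
and let $z$ equal $\delta$ on core row $i$ and zero elsewhere. Then $\|y\|_\infty=2$. By Proposition~\ref{prop:embed}, every minimizer has $\xi(b^*)=\xi^\circ$, where $\|\xi^\circ\|_\chi=1/4$.

Lemma~\ref{lem:first} and \eqref{eq:step} give $\sum_{v\ge2}\ell_v^2\le\delta^2$, so $\Lambda_t\le\delta\sqrt{t-1}$. For $1\le t\le\omega^2/100$ it follows that
\[
\|\xi(b^t)\|_\chi\le4\delta+2\delta\sqrt{t-1}<6\delta\sqrt t\le3/20 .
\]
Also $\xi(b^0)=0$. Thus
\begin{equation}\label{eq:far}
\|\xi(b^t)-\xi^\circ\|_\chi>1/10\qquad\text{for }0\le t\le\omega^2/100,
\end{equation}
and \eqref{eq:err} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:matrices}}

(a) We have $B=\prod_\alpha(I-\alpha S)$, where $\alpha$ ranges over the roots of
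\[
\alpha^5+\alpha^4+1=(\alpha^2+\alpha+1)(\alpha^3-\alpha+1).
\]
One root is $-\psi$, two have modulus $1$, and two have modulus $\psi^{-1/2}$. So $B=W(I+\psi S)$, where $W$ is a product of four factors $I-\alpha S$ with $|\alpha|\le1$. All the factors commute. Since $S^N=0$, we have $\|W^{-1}\|_{2\to2}\le N^4$. Also $\|W\|_{\infty\to\infty}\le16$.

The vector $WB^{-1}e_1=(I+\psi S)^{-1}e_1$ has last entry $(-\psi)^{N-1}$. This gives the bounds on $\|B^{-1}e_1\|_\infty$ and $\sigma_N$. On the hyperplane $\xi_N=0$ we have $\|S\xi\|=\|\xi\|$, and hence $\|B\xi\|\ge N^{-4}(\psi-1)\|\xi\|$. The min--max principle gives the bound on $\sigma_{N-1}$.

(b) Alon and Vu \cite{av} prove that the largest possible absolute entry of the inverse of an invertible $q\times q$ matrix with $0/1$ entries is $\omega_q=q^{(1/2+o(1))q}$. Let $H$ attain this value, with rows and columns permuted so that $|(H^{-1})_{11}|=\omega_q$. Take
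\[
q=\min\{p-1,\lfloor n/\log n\rfloor\},\qquad m=\lfloor(n-4)/(q+3)\rfloor,\qquad N=qm .
\]
Let $B$ be block lower bidiagonal, with $m$ diagonal blocks $H$ and with subdiagonal blocks $e_1e_1^\top$. It is invertible. Give all columns of block $l$ the slot $l$. Give the first column of block $l$ color $1$ if $l$ is odd and color $2$ if $l$ is even. Give its other columns the colors $3,\dots,q+1$. Conditions (i)--(iii) hold, with the unused one of colors $1,2$ as the free color.

The solution of $B\xi=e_1$ has blocks satisfying $H\xi^{(1)}=e_1$ and $H\xi^{(l)}=-\xi_1^{(l-1)}e_1$. Thus $\omega\ge|\xi_1^{(m)}|=\omega_q^m$. As $p\to\infty$ with $n\ge p$, we have $q\to\infty$, $qm=(1-o(1))n$ and $\log q=(1-o(1))\log p$. Hence $\omega\ge p^{(1/2-o(1))n}$. \qed

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Here $p=3$ and $B$ is given by \eqref{eq:three}. The perturbation $z$ may be nonzero on every row. We assume throughout that $\delta=\|z\|$ satisfies $\delta\le1/1000$ and $\sqrt n\,\delta<1$, so all of Lemma~\ref{lem:first} applies. A subscript ``core'' denotes restriction to the core rows. Put
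\[
\xi^z=B^{-1}\Big(z_\core-\tfrac12\big(z(\gL_0)+z(\gR_0)\big)\one\Big).
\]
We use two slot sums repeatedly. For $s\ge1$, the sum of $\rho$ over slot $s$ is
\begin{equation}\label{eq:sums}
\begin{cases}
\rho(\gL_s)+\rho(\gR_s)&\text{in feature }\phi(s),\\
\rho(\gL_s)+\rho(\gR_s)+(B^\top\rho_\core)_k&\text{in feature }\chi(k),\text{ if }s(k)=s.
\end{cases}
\end{equation}

\subsection{Location of the Minimizers}

\begin{lemma}\label{lem:min}
If $\|\xi^z\|_\infty>1/8$, then every minimizer has $\|\xi(b^*)\|_\infty>1/8$.
\end{lemma}

\begin{proof}
Suppose that $\xi=\xi(b^*)$ has $\|\xi\|_\infty\le1/8$. Let $w=u^*-h=z-\rho^*$, so $\|w\|_\infty\le2\delta$. Define $v_j\in V_j$ as follows. On each spacer let $v_j=w/3$, and on slot $0$ let $v_j=w(\gL_0)/3$. On slot $s(k)$ let $v_{\chi(k)}=w(\gL_0)/3+\xi_k$. This fixes two of the three values on each slot $s\ge1$. Choose the value for the free color so that the three sum to $w(\gL_s)$.

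Then $\sum_jv_j=w$. On the core rows this follows from \eqref{eq:read}, and on the guards it follows from $w(\gL_s)=w(\gR_s)$. Moreover $|v_j|\le1/4+4\delta$ on slots and $|v_j|\le\delta$ on spacers. Since $1/3-1/4-4\delta>\delta$, the vector $\tilde b_j=h/3+v_j$ lies in the interior of $C_j$ relative to $V_j$.

The model $\tilde b\in\mathcal C$ has the same fit as $b^*$, so it is also a minimizer. Near $\tilde b$ in $\prod_jV_j$ we have $G=\frac12\|\rho\|^2$. Therefore $\rho^*$ is orthogonal to every $V_j$. By \eqref{eq:sums}, $B^\top\rho^*_\core=0$, so $\rho^*_\core=0$. The sum over slot $0$ then gives $\rho^*(\gL_0)+\rho^*(\gR_0)=0$. Thus $u^*(i)=1+z(i)$ on the core rows, and $u^*(\gL_0)=1+\frac12(z(\gL_0)+z(\gR_0))$. Now \eqref{eq:read} yields $\xi=\xi^z$, a contradiction.
\end{proof}

\subsection{An Error Bound with an Exponentially Small Remainder}

Let $\eta=9n^{3/2}\sigma_N$. By Proposition~\ref{prop:matrices}(a), $\eta=O(n^{3/2}\psi^{-2n/5})$.

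\begin{lemma}\label{lem:near}
If $t\ge1$ and $\Lambda_t\le1/100$, then at time $t$ we have $g_t\le n^{O(1)}\varepsilon^2+\eta$.
\end{lemma}

\begin{proof}
Call $i$ a boundary of feature $j$ if $c_{ji}\ne0$. At a boundary put $\gamma_{ji}=c_{ji}\langle a_{ji},\rho\rangle$, so that $\langle a_{ji},r\rangle=c_{ji}(1+\gamma_{ji})$. Since $b^t\in\mathcal C$, the definition of $d_{ji}$ gives $\gamma_{ji}\le\varepsilon$ at every boundary, and $|\gamma_{ji}|\le\varepsilon$ where $\theta_{ji}\ne0$.

For each $j$ we have $h=\sum_ic_{ji}a_{ji}$. Hence $\sum_i\gamma_{ji}=\langle h,\rho\rangle$, where the sum is over boundaries. Block $j_1$ is within $2\delta+\Lambda_t<1/2$ of $h$ in every entry, so it jumps at every boundary. This gives $|\langle h,\rho\rangle|\le n\varepsilon$. It follows that $-2n\varepsilon\le\gamma_{ji}\le\varepsilon$ at all boundaries of all three features.

The entries of $\rho$ sum to zero. Taking differences of tail sums, the sum of $\rho$ over any slot or spacer is at most $4n\varepsilon$ in absolute value. By \eqref{eq:sums},
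\begin{equation}\label{eq:grad}
|\rho(\gP_s)|\le4n\varepsilon,\qquad|\rho(\gL_s)+\rho(\gR_s)|\le4n\varepsilon\ \ (s\ge1),\qquad\|B^\top\rho_\core\|_\infty\le8n\varepsilon .
\end{equation}

Fix a minimizer $b^*$, and put $w=u^*-u$ and $\zeta=\xi(b^*)-\xi(b^t)$. Both models lie in $\mathcal C$, so $g_t=\langle\rho,w\rangle-\frac12\|w\|^2$. Let $w'=w-w(\gL_0)\one$. This vector equals $B\zeta$ on the core rows, vanishes at $\gL_0$ and $\gR_0$, and takes equal values at $\gL_s$ and $\gR_s$. Also $\|w'\|_\infty\le2\|w\|$. By \eqref{eq:grad},
\[
\langle\rho,w\rangle=\langle\rho,w'\rangle\le\rho_\core^\top B\zeta+8n^2\varepsilon\|w\| .
\]
Separating the last term in the singular value decomposition of $B$ gives
\[
\rho_\core^\top B\zeta\le\frac{\|B^\top\rho_\core\|\,\|B\zeta\|}{\sigma_{N-1}}+\sigma_N\|\rho\|\,\|\zeta\| .
\]
The first term is at most $n^{O(1)}\varepsilon\|w\|$, by \eqref{eq:grad}, the bound $\|B\zeta\|\le2\sqrt n\|w\|$ and Proposition~\ref{prop:matrices}(a). For the second term, $\|\rho\|\le1$ and
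\[
\|\zeta\|_\infty\le\|\theta\|_1+\|\theta^*\|_1\le2F(0)=\|y\|^2\le9n,
\]
so that term is at most $\eta$. Thus $g_t\le n^{O(1)}\varepsilon\|w\|-\frac12\|w\|^2+\eta$. Maximizing over $\|w\|$ proves the lemma.
\end{proof}

\subsection{Path Length}

\begin{lemma}\label{lem:seq}
Let $E_1,\dots,E_k\ge0$ satisfy $\sum_{v\ge i}E_v\le KE_i$ for all $i$. Then $\sum_i\sqrt{E_i}\le2\sqrt{K\sum_iE_i}$.
\end{lemma}

\begin{proof}
Let $R_i=\sum_{v\ge i}E_v$. If $R_i>0$, then $\sqrt{R_i}-\sqrt{R_{i+1}}\ge E_i/(2\sqrt{R_i})\ge\sqrt{E_i}/(2\sqrt K)$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:path}
There is an absolute integer $C\ge1$ such that, for large $n$ and $\delta\le n^{-C}$, every sequence of blocks has $\Lambda_t\le1/100$ for $1\le t\le1.1^n$.
\end{lemma}

\begin{proof}
Updating the same block twice in a row changes nothing, so we may delete such repetitions. Fix $t$ with $\Lambda_t\le1/100$. Divide steps $2,\dots,t$ into consecutive \emph{epochs}, each ending as soon as it has updated all three blocks. The last epoch may be incomplete. Below, $K_1,\dots,K_4$ are quantities of size $n^{O(1)}$ that do not depend on $z$, $t$ or the sequence of blocks.

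\emph{Within an epoch.} Suppose an epoch has $k$ steps, with decreases $E'_1,\dots,E'_k$ summing to $E$. Its first $k-1$ steps alternate between two blocks. Freezing the third block gives a two-feature instance of \eqref{eq:F}. For this instance $\Delta=1$, and its gap is at most $g_1\le1$.

Let $2\le i\le k-1$. After step $i$ of the epoch, \eqref{eq:step} and \eqref{eq:stale} bound the value of $\varepsilon$ for the two-feature instance by $\sqrt{2nE'_i}$. By Lemma~\ref{lem:eb}, its gap is at most $K_1E'_i$. That gap bounds $E'_{i+1}+\dots+E'_{k-1}$. Apply Lemma~\ref{lem:seq} to $E'_2,\dots,E'_{k-1}$, and bound the lengths of the first and last steps by $\sqrt{2E}$ each. By \eqref{eq:step}, the epoch has path length at most $K_2\sqrt E$.

\emph{Across epochs.} At the end of a complete epoch with decrease $E$, \eqref{eq:stale} gives $\varepsilon\le K_2\sqrt{nE}$ for the full problem. By Lemma~\ref{lem:near}, the remaining gap is at most $K_3E+\eta$. If this gap is at least $2\eta$, it is therefore at most $2K_3E$.

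The complete epochs that end with a gap of at least $2\eta$ form an initial segment. Lemma~\ref{lem:seq} applies to their decreases with $K=1+2K_3$. These decreases sum to at most $\delta^2/2$, so the total length of these epochs is at most $2K_2\sqrt{1+2K_3}\,\delta$. The next epoch, if there is one, has length at most $K_2\delta$. Any steps after it start from a gap below $2\eta$. By \eqref{eq:step} and Cauchy--Schwarz, their total length is at most $2\sqrt{t\eta}$. We have shown that
\[
\Lambda_t\le1/100\quad\Longrightarrow\quad\Lambda_t\le K_4\delta+2\sqrt{t\eta}.
\]

\emph{Induction.} Choose $C$ so that $(K_4+1)n^{-C}\le1/200$ for large $n$. Since $\psi^2>1.75>1.1^5$, we also have $2\sqrt{t\eta}\le1/200$ for large $n$ and all $t\le1.1^n$. Each step after the first has length at most $\delta$. In this range of $t$, therefore, $\Lambda_t\le1/100$ implies $\Lambda_{t+1}\le1/100$. The induction starts from $\Lambda_1=0$.
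\end{proof}

\subsection{Completing the Proof}

Let $n$ be large, and suppose that
\begin{equation}\label{eq:good}
\|z\|\le n^{-C}\qquad\text{and}\qquad\|\xi^z\|_\infty>1/8 .
\end{equation}
Lemmas~\ref{lem:first} and~\ref{lem:path} give $\|\xi(b^t)\|_\chi\le4\delta+1/50\le0.024$ for all $t\le1.1^n$. Lemma~\ref{lem:min} gives $\|\xi(b^*)\|_\chi>0.125$ for every minimizer. By \eqref{eq:err}, $\err(b^t)>1/20$. It remains to check \eqref{eq:good} in the two cases.

(a) The entries in a column of $X$ are $1/n$ apart and $a\ge2$. So with probability $1-e^{-\Omega(n)}$ the noise changes no ordering. With probability $1-e^{-\Omega(n)}$ we also have $\|z\|\le2\sqrt n\,n^{-a}\le n^{-C}$. The coefficient of $z(1)$ in $\xi^z$ is $B^{-1}e_1$. By Proposition~\ref{prop:matrices}(a), some fixed coordinate of $\xi^z$ is therefore a centered Gaussian with standard deviation at least $n^{-a}\psi^{N-1}/16$. It lies in $[-1/8,1/8]$ with probability $O(n^a\psi^{-N})=e^{-\Omega(n)}$.

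(b) Dividing $y$, $b$ and $\lambda$ by $n^C$ gives $\lambda=1$ and $z=n^{-C}e_1$. Then $\|\xi^z\|_\infty\ge n^{-C}\psi^{N-1}/16>1/8$ for large $n$. \qed

\section{Proof of Proposition~\ref{prop:other}}\label{app:other}

Parts (a) and (b) use the system \eqref{eq:three} with the response from the proof of Proposition~\ref{prop:lower}. For large $N$ it satisfies $\sqrt n\,\delta<1$.

(a) The matrix $B^{-1}$ is lower triangular Toeplitz, and its first column obeys $f_i=-f_{i-1}-f_{i-5}$ for $i\ge2$, with $f_1=1$ and $f_i=0$ for $i\le0$. So increasing $N$ by $2$ multiplies $\omega$ by at most $4$. Take the least even $N$ with $\omega^2\ge100t$. Then $N=O(\log t)$ and $\omega^2\le1600t$.

By \eqref{eq:far}, $\|\xi^\circ-\xi(b^t)\|_\infty>1/30$. By Lemma~\ref{lem:first} and \eqref{eq:read},
\[
B(\xi^\circ-\xi(b^t))=\rho_\core-\rho(\gL_0)\one .
\]
Hence $1/30<2N\omega\|\rho\|_\infty$. Since $\min G=0$, we get $g_t\ge\frac12\|\rho\|^2\ge1/(7200N^2\omega^2)$.

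(b) Take $m=\lfloor(n-4)/5\rfloor$. The first update has the same possible outcomes if one of its blocks starts at $h+\bar z\one$ instead of zero, where $\bar z$ is the mean of $z$. That starting point lies in $\mathcal C$ and has $\xi=0$, $G\le\delta^2/2$ and a residual that sums to zero. The argument of Lemma~\ref{lem:first} shows that every possible outcome of every update lies in $\mathcal C$.

All outcomes of a given update have the same fit, so by \eqref{eq:read} they have the same $\xi$. Suppose the update lowers the objective by $E\le1$. Lemma~\ref{lem:eb}, applied to the two-feature instance, gives an outcome whose jumps differ from the current ones by at most $n^{O(1)}\sqrt E$ in $\ell_1$ norm. Thus every outcome moves $\xi$ by at most $n^{O(1)}\sqrt E$ in $\|\cdot\|_\chi$. Single-block updates obey the same bound by \eqref{eq:step}.

After $t$ updates, Cauchy--Schwarz gives $\|\xi\|_\chi\le n^{O(1)}\delta\sqrt t$. By \eqref{eq:err}, reaching $\err\le1/20$ requires $\|\xi\|_\chi\ge3/20$. So $t\ge n^{-O(1)}\omega^2$, which exceeds $(5/4)^n$ for large $n$.

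(c) We split each equation into additions of two terms, a standard step in reductions such as \cite{do,kz}. Call the unknowns and the partial sums introduced below \emph{primary} variables, and give them color $1$. For each primary variable $\alpha$, add variables $\alpha'$ and $\alpha''$ of colors $2$ and $3$, with equations $\alpha+\alpha'=0$ and $\alpha+\alpha''=0$. A new partial sum $\gamma=\alpha+\beta$ is defined by $\gamma+\alpha'+\beta''=0$.

For row $i$ of $M$, build in this way the sum $\alpha$ of the unknowns with coefficient $+1$ and the sum $\beta$ of those with coefficient $-1$. Impose $\alpha+\beta'=f_i$, omitting an empty sum. Each new variable is determined by one new equation. The resulting $0/1$ matrix $B$ is therefore square and invertible, of order $O(K)$, and it satisfies condition (i). Giving each column its own slot ensures (ii) and (iii).

Every entry of the solution has absolute value at most $K$. After the right-hand side is divided by $12K$, the solution $\xi^\circ$ has $\|\xi^\circ\|_\chi\le1/4$. Proposition~\ref{prop:embed} now supplies the dataset, whose response depends only on this right-hand side. By \eqref{eq:err}, $\err(b)\le\tau$ implies $\|\xi(b)-\xi^\circ\|_\infty\le2\tau$. Multiplying by $12K$ recovers $v$ to accuracy $24K\tau$. \qed

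\begin{thebibliography}{99}

\bibitem{av} N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 1997.

\bibitem{bht} A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. \emph{Ann. Statist.} 17, 1989.

\bibitem{do} J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{fr} C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. arXiv:2102.06652, 2021.

\bibitem{gt} C. S. G\"unt\"urk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

\bibitem{hong} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. \emph{Math. Program.} 163, 2017.

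\bibitem{johnson} N. A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.} 22, 2013.

\bibitem{kksj} S. P. Karimireddy, A. Koloskova, S. U. Stich and M. Jaggi. Efficient greedy coordinate descent for composite problems. \emph{AISTATS}, 2019. arXiv:1810.06999.

\bibitem{kz} R. Kyng and P. Zhang. Hardness results for structured linear systems. \emph{FOCS}, 2017.

\bibitem{fast} B. Liu and R. Mazumder. FAST: An optimization framework for fast additive segmentation in transparent ML. arXiv:2402.12630, 2024.

\bibitem{lt} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.

\bibitem{flam} A. Petersen, D. Witten and N. Simon. Fused lasso additive model. \emph{J. Comput. Graph. Statist.} 25, 2016.

\bibitem{st} V. Sadhanala and R. J. Tibshirani. Additive models with trend filtering. \emph{Ann. Statist.} 47, 2019. arXiv:1702.05037.

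\bibitem{schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{spt} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.

\bibitem{sy} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

\bibitem{tib} R. J. Tibshirani. Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions. \emph{NeurIPS}, 2017. arXiv:1705.04768.

\end{thebibliography}

\end{document}
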